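# HideSeek-Flow: The Worst-Case Cost of Inverting Nearly Exact Flow Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Editing with a flow model starts from a latent that the sampler maps back to the given image. Uni-Inv (Jiao et al., 2025) looks for this latent with one network evaluation per step. We ask what any method can guarantee when the network is almost perfectly trained. Consider $N\le d$ uniform Euler steps and data in the ball of radius $\sqrt d$ in $\mathbb R^d$. The network is a black box whose error is $d^2$-Lipschitz and everywhere at most $\delta$ in root mean square. The target reconstruction error is $\varepsilon\in[\delta,1/2]$. We show that the worst-case cost is governed by
$$H=d\,(\delta/\varepsilon)^{1/(N-1)}.$$
First, we construct Hide-Net, on which every randomized method needs $e^{cH}$ evaluations once $H\ge CN$. For $N\le cd$, a network error of $2^{-N}\varepsilon$ thus forces $e^{\Omega(d)}$ evaluations. If $\varepsilon\le c/N^2$, this last bound holds even for images drawn from the training distribution. Second, we give Seek-Inv, which inverts any image produced by a latent of norm at most $d^2$. It uses $\mathrm{poly}(d/\varepsilon)$ evaluations when $H\le cN$. It uses $\mathrm{poly}(d/\varepsilon)\,e^{O(H\log^3d)}$ evaluations when $H\le cd$ and either $N\ge\log d$ or $\varepsilon\le d^{-16}$.

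## 1 Introduction

Flow models generate an image by integrating a learned velocity field from noise (Lipman et al., 2023; Liu et al., 2023). To edit a real image, one first recovers a latent for it. Jiao et al. (2025) do so with Uni-Inv, a predictor-corrector rule costing $N+1$ evaluations. Their Proposition 4.1 gives local error $O(N^{-3})$ for a Lipschitz network, from which they infer global error $O(N^{-2})$. The hidden constants depend on the Lipschitz constant, which can far exceed $N$ even for an exactly trained model.

One might hope to remove this dependence by spending a few more evaluations, at least for a well-trained network. Two properties of exact flows pull in opposite directions:

1. *Convexity.* Every Euler step before the last is the gradient of a strongly convex function, so it has a unique and stable inverse.
2. *Expansion.* The sampler can magnify a small residual at every step. Reconstruction may then require solving early steps to a precision finer than the network's error, where convexity is lost.

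We determine the outcome of this competition. A typical step can stretch $n$ directions by a factor of about $1+d/(Nn)$. Hence about $H/N$ directions can be stretched from size $\delta$ to size $\varepsilon$. In those directions, inversion is a general fixed-point problem with about $N$ bits per coordinate. Table 1 lists the resulting bounds.

| Regime | Evaluations | Further conditions | Result |
|---|---|---|---|
| $H\le cN$ | at most $\mathrm{poly}(d/\varepsilon)$ | none | Theorem 4.3(a) |
| $H\ge CN$ | at least $e^{cH}$ | none | Theorem 4.1 |
| $H\le cd$ | at most $\mathrm{poly}(d/\varepsilon)e^{CH\log^3d}$ | $N\ge\log d$ or $\varepsilon\le d^{-16}$ | Theorem 4.3(b) |

*Table 1: Worst-case cost of inversion in the setting of Section 3.2.*

## 2 Related Work

**Inversion.** DDIM inversion (Song et al., 2021), FireFlow (Deng et al., 2025) and Uni-Inv use a fixed number of evaluations per step. ReNoise (Garibi et al., 2024) and Hong et al. (2024) iterate on each implicit step. Verbii (2026) shows that one inverse step with the Bayes-optimal denoiser is a convex program, and we use this convexity. Kim et al. (2026) observe that learned networks have several approximate roots. Zhang et al. (2025) attribute reconstruction failures to instability of the generative ODE. These works do not give a lower bound against all inversion methods.

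**Query Complexity.** Sampling from a diffusion model takes $\widetilde\Theta(\sqrt d)$ queries to a sufficiently accurate score (Xun and Price, 2026; Chen et al., 2026). Finding Brouwer fixed points takes exponentially many queries. Hirsch et al. (1989) proved this with a hidden path, Babichenko (2016) extended it to randomized algorithms, and Rubinstein (2016) to the Euclidean norm. Lemma A.1 is a variant of these results, and its cone over a polygonal path follows Lin and Sternfeld (1985). They already imply that an *arbitrary* Lipschitz step is hard to invert. Our contribution is that hardness persists exponentially close to an exact flow, with an exponent that we match by an algorithm.

That algorithm borrows three ideas: bounding the number of unstable directions by traces (Constantin et al., 1985), steering along unstable directions (Ott et al., 1990), and a perceptron-type mistake bound (Novikoff, 1962).

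## 3 Background

Throughout, $c,C>0$ are absolute constants, $d$ exceeds an absolute constant, $2\le N\le d$, and $0<\delta\le\varepsilon\le1/2$. We put $R=\sqrt d$ and $P=d^5$. Norms are Euclidean or operator norms.

### 3.1 Flow Matching

Let $X\sim\mu$ with $|X|\le R$. Let $Z_t=tZ_1+(1-t)X$, with $Z_1$ an independent standard Gaussian. The exact velocity is $v(z,t)=(z-\mathbb E[X\mid Z_t=z])/t$. For a network $v_\theta$, the Euler sampler $S_\theta:z_N\mapsto z_0$ is
$$z_{i-1}=z_i-\tfrac1N v_\theta(z_i,t_i),\qquad t_i=i/N.$$

Put $y_i=z_i/t_i$ for $i\ge1$ and $y_0=z_0$. Put $\lambda_i=(N-i)/i$, $h_1=1$, and $h_i=\lambda_{i-1}-\lambda_i=N/(i(i-1))$ for $i\ge2$. With the exact velocity, the sampler becomes $y_{i-1}=T_i(y_i)$, where
$$T_1=D_1,\qquad T_i=\mathrm{id}+h_iD_i\ \ (i\ge2),\qquad D_i(y)=\frac{\int a\,e^{\lambda_i\langle y,a\rangle}d\mu_i(a)}{\int e^{\lambda_i\langle y,a\rangle}d\mu_i(a)}\tag{1}$$
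and $d\mu_i=e^{-\lambda_i^2|a|^2/2}d\mu$. We call maps of the form (1) *exact steps*, for any nonzero finite measures $\mu_i$ on the ball of radius $R$.

The first derivative of $D_i$ is $\lambda_i$ times a covariance, and the second is $\lambda_i^2$ times a third central moment. This gives three facts.

- **(F1)** The matrices $\nabla T_1$ and $\nabla T_i-I$ for $i\ge2$ are positive semidefinite, with trace at most $\kappa_i:=\lambda_ih_id\le2N^2d/i^3$. Also $\kappa_N=0$.
- **(F2)** Each $T_i$ is $P/4$-Lipschitz, and $\nabla T_i$ is $P$-Lipschitz.
- **(F3)** For $i\ge2$, $T_i$ is a bijection with a 1-Lipschitz inverse. So if $|T_i(y_i)-y_{i-1}|\le\eta$ and $|T_i(y_i')-y'_{i-1}|\le\eta'$ for all $i\ge2$, then $|y_i-y_i'|\le|y_1-y_1'|+(i-1)(\eta+\eta')$.

### 3.2 Inversion

**Assumption 1 (nearly exact network).** For some $\mu$ as above, $|v_\theta-v|\le\delta R$ everywhere, and $v_\theta-v$ is $d^2$-Lipschitz in $z$.

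**Assumption 2 (reachable image).** $x=S_\theta(z^\circ)$ for some $|z^\circ|\le d^2$.

An algorithm knows $x,N,\delta,\varepsilon$ and evaluates $v_\theta$ at adaptively chosen states and times. It *inverts* $x$ if it returns any $z$ with $|S_\theta(z)-x|\le\varepsilon R$. Only evaluations are counted. As in the reconstruction experiments of Jiao et al., the image must be recovered from the latent alone.

The network's steps are $\widetilde T_i=T_i+e_i$, where
$$e_1(y)=-\tfrac1N(v_\theta-v)(t_1y,t_1),\qquad e_i(y)=-\tfrac1{i-1}(v_\theta-v)(t_iy,t_i)\quad(i\ge2).\tag{2}$$
Each $e_i$ is $d^2$-Lipschitz and bounded by $\eta_0:=\delta R$.

## 4 Method

Both directions rest on the trace budget in (F1). Hide-Net spreads this budget evenly over about $H/N$ directions. Seek-Inv shows that no other use of the budget is much more harmful.

### 4.1 Hide-Net

Let $\mu$ be uniform on a sphere in an $n$-dimensional subspace, and let $x$ be its center. Every step after the first pushes away from the center. To reconstruct $x$, the first step must therefore land extremely close to it. We use the network's error to make that landing point the end of a long hidden path. The proof is in Appendix A.

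**Theorem 4.1.** *Suppose $H\ge CN$. There are $\mu$, $x$ and a distribution over networks satisfying Assumptions 1 and 2 with the following property. Every randomized algorithm making at most $e^{cH}$ evaluations inverts $x$ with probability at most $1/10$, even if it knows $\mu$. The networks are exact for $t\le1-1/N$, and their error is $CN$-Lipschitz in $z$.*

### 4.2 Images from the Training Distribution

The center of a sphere is an unlikely image. To make typical images hard, we place the sphere in an exponentially rare mixture component, and give the common component a faint texture. A trajectory that reproduces the texture must pass through states where the rare component has substantial posterior weight. The proof is in Appendix B.

**Theorem 4.2.** *Let $J$ be an integer with $\lfloor N/2\rfloor\le J\le N-1$. Put $\beta=1-J/N$ and $H_J=d(\delta/\varepsilon)^{1/J}$. Suppose $\beta^2d\ge C$, $\varepsilon\le c\beta^2/N^2$ and $H_J\ge CN$. There are $\mu$ and a distribution over networks satisfying Assumption 1 such that, for an independent $x\sim\mu$:*

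- *Assumption 2 holds with probability at least $1-e^{-c\beta^2d}$;*
- *every randomized algorithm making at most $e^{cH_J}$ evaluations inverts $x$ with probability at most $1/10$.*

The choice $J=\lfloor N/2\rfloor$ covers $\varepsilon\le c/N^2$. The choice $J=N-1$ recovers the full exponent $H$ when $\varepsilon\le c/N^4$ and $N\le c\sqrt d$.

### 4.3 Seek-Inv

For a linear sampler, one would search only its top singular directions. Here those directions depend on the trajectory, and searching them separately at every step would lose a factor $N$ in the exponent. We instead group the steps into $O(\log^2d)$ blocks. Blocks nearer the noise can be longer, because deviations there are exponentially smaller. Brouwer's theorem then shows that one low-rank correction per block suffices.

**Algorithm 1 (Seek-Inv).**

1. Compute an approximate backward trajectory $\bar y_1,\dots,\bar y_N$ by gradient descent. If $H\le cN$, return $\bar y_N$.
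2. Fit surrogate exact steps to the network near this trajectory.
3. Build the surrogate's finite set of candidate latents (Lemma C.1), and run $S_\theta$ from each.
4. Return a candidate that reconstructs $x$. If there is none, some run has exposed a surrogate error. Record it and go to step 2.

The proof of the following guarantee is in Appendix C.

**Theorem 4.3.** *Under Assumptions 1 and 2, Seek-Inv inverts $x$ deterministically, without knowing $\mu$.*

*(a) If $H\le cN$, it uses $\mathrm{poly}(d/\varepsilon)$ evaluations.*

*(b) If $H\le cd$, and either $N\ge\log d$ or $\varepsilon\le d^{-16}$, it uses $\mathrm{poly}(d/\varepsilon)\,e^{CH\log^3d}$ evaluations.*

*No claim is made outside these two cases.*

## 5 Consequences

**The exponent.** Let $Q$ be the least number of evaluations that inverts every admissible instance with probability at least $1/2$. Suppose $CN\le H\le cd$, and either $N\ge\log d$ or $\varepsilon\le d^{-16}$. Then
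$$c\,d\,(\delta/\varepsilon)^{\frac1{N-1}}\ \le\ \log Q\ \le\ C\,d\,(\delta/\varepsilon)^{\frac1{N-1}}\log^3d+C\log(1/\varepsilon).$$
Halving $H$ requires a network that is $2^{N-1}$ times more accurate.

**Limits on improving Uni-Inv.** Take $N\le cd$, $\varepsilon=c/N^2$ and $\delta=2^{-N}\varepsilon$. By Theorem 4.2, this second-order accuracy costs $e^{\Omega(d)}$ evaluations for typical images. So no change of predictor, corrector or evaluation times can guarantee it at polynomial cost. This is consistent with Proposition 4.1 of Jiao et al., which fixes the Lipschitz constant as $N$ grows.

**The slope of the error.** The Lipschitz constant $CN$ in Theorem 4.1 has the smallest possible order. Suppose that $v_\theta-v$ is $(N/4)$-Lipschitz and $\delta\le\varepsilon/32$. By (2), each $\widetilde T_i$ with $i\ge2$ is $\frac12$-strongly monotone and $P$-Lipschitz. The iteration $y\leftarrow y-(\widetilde T_i(y)-\bar y_{i-1})/(2P^2)$ then contracts squared distances by $1-1/(4P^2)$. Find $\bar y_1$ as in Appendix C.1, and solve each remaining step to residual $\varepsilon P^{-N}$. This inverts $x$ with $\mathrm{poly}(d/\varepsilon)$ evaluations.

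## 6 Conclusion

In the ranges above, the worst-case cost of inverting a nearly exact flow is exponential in $d(\delta/\varepsilon)^{1/(N-1)}$, up to logarithmic factors in the exponent. Accurate training alone therefore does little for worst-case guarantees. Controlling the slope of the training error avoids the lower bound. So does changing the task, by storing per-step residuals or using a reversible sampler.

# Appendix

## A Proof of Theorem 4.1

### A.1 A Hidden Path

**Lemma A.1.** *There is an absolute $\tau_0\in(0,1/10)$ such that the following holds for $n\ge12$ and $0<\tau\le\tau_0$. There is a random $C$-Lipschitz map $g:\mathbb R^n\to\mathbb R^n$ with $|g(u)-u|\le3$ everywhere and a zero in the unit ball. Any algorithm making at most $\tau^{-n/10}$ queries to $g$ outputs a point with $|g(u)|<\tau^2$ with probability at most $1/50$.*

*Proof.* Let $M=\lfloor\tau^{-n/8}\rfloor$. Put $w_0=0$, and draw $w_1,\dots,w_M$ independently and uniformly from the unit ball. Let $\gamma$ be the piecewise linear curve with $\gamma(k)=w_k$, constant outside $[0,M]$. Write $\Gamma$ for its image, $E_k=[w_{k-1},w_k]$, and $\Delta_k=\mathrm{conv}(0,w_{k-1},w_k)$.

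*Separation.* Fix $u$, $k\ge2$ and $\rho\le1$. If $\mathrm{dist}(u,E_k)\le\rho$, then one of at most $2/\rho$ fixed convex combinations of $w_{k-1},w_k$ lies within $3\rho$ of $u$. Each combination has a coefficient of at least $1/2$. Hence
$$\Pr[\mathrm{dist}(u,E_k)\le\rho]\le(2/\rho)(6\rho)^n.$$
For $j\le k-2$, the triangle $\Delta_j$ is independent of $E_k$ and has a $\tau$-net of size $C/\tau^2$. For small $\tau_0$ it follows that
$$\Pr[\mathrm{dist}(u,E_k)\le5\tau]\le\tau^{n/2},\qquad\Pr[\mathrm{dist}(\Delta_j,E_k)\le12\tau]\le\tau^{n/2}.\tag{A.1}$$
Call the path *separated* if $\mathrm{dist}(\Delta_j,E_k)>12\tau$ whenever $j\le k-2$. This fails with probability at most $M^2\tau^{n/2}\le1/100$.

*Construction.* Put $r(u)=\mathrm{dist}(u,\Gamma)$ and $\psi_k(u)=(5\tau-\mathrm{dist}(u,E_k))_+$. Where $r<4\tau$, put $s=\sum_kk\psi_k/\sum_k\psi_k$. Define two continuous functions, linear between the indicated ranges:

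- $\alpha(r)=3$ for $r\le\tau$, and $\alpha(r)=-3$ for $r\ge2\tau$;
- $\omega(r)=1$ for $r\le2\tau$, and $\omega(r)=0$ for $r\ge3\tau$.

Let $f(u)=\omega(r)\,\gamma(s+\alpha(r))$, with $f=0$ where $r\ge3\tau$. Let $g(u)=\chi(|u|)(u-f(u))$, where $\chi$ equals $\tau$ on $[0,2]$, equals $1$ on $[3,\infty)$, and is linear between.

Suppose the path is separated. Near any point, at most two of the $\psi_k$ are nonzero, and they are consecutive. So $s$ is locally $C/\tau$-Lipschitz, and $f$ is $C/\tau$-Lipschitz. Also $|f|\le1$, and $f=0$ for $|u|\ge2$. Thus $g$ is $C$-Lipschitz and $|g(u)-u|\le3$. Finally, $g(w_M)=0$.

*Approximate zeros.* Let $E_k$ be an edge nearest to $u$, so that $|s-k|<1$ when $s$ is defined.

- If $r\le\tau$ and $k\le M-2$, then $f(u)\in E_j$ for some $j\ge k+2$. So $|u-f(u)|\ge11\tau$.
- If $\tau\le r\le2\tau$ or $r\ge3\tau$, then $f(u)\in\Gamma$. So $|u-f(u)|\ge\tau$.
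- If $2\tau\le r\le3\tau$, then $f(u)=\omega\gamma(s-3)$. This is either $0\in\Gamma$ or a point of some $\Delta_j$ with $j\le k-2$. So $|u-f(u)|\ge2\tau$.

Hence $|g(u)|<\tau^2$ implies that $u$ is within $\tau$ of $E_{M-1}\cup E_M$.

*Queries.* Fix the algorithm's randomness and count its output as a last query. There are at most $M/4$ queries. Work first with the unconditioned path, for which the formulas still define $g$. Let $g^{(l)}$ be the map built from $w_0,\dots,w_l$ alone. It agrees with $g$ at every point farther than $5\tau$ from all $E_k$ with $k\ge l-2$.

Simulate the algorithm, answering query $q$ with $g^{(4q)}$. That query depends only on $w_1,\dots,w_{4q-4}$, so it is independent of every $E_k$ with $k\ge4q-2$. By (A.1), with probability at least $0.99$, no query comes within $5\tau$ of such an edge. In that event the simulation is the true run, and its output is farther than $5\tau$ from $E_{M-1}\cup E_M$. Conditioning on separation gives the lemma. ∎

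### A.2 Amplification

Let $\varphi_n(u)=\log\mathbb E\,e^{u\Theta_1}$, with $\Theta$ uniform on the unit sphere of $\mathbb R^n$. Then $\varphi_n'=I_{n/2}/I_{n/2-1}$ takes values in $[0,1]$ for $u\ge0$. The Bessel recurrence gives $\varphi_n'=u/(n+u\varphi'_{n+2})$. Therefore
$$\frac u{n+u}\le\varphi_n'(u)\le\min\Big\{1,\frac un\Big\}\qquad(u\ge0).\tag{A.2}$$
Since $\prod_{i\le J}\lambda_i=\binom{N-1}J\ge1$ and $h_i\ge1/N$, we also have
$$\prod_{i\le J}\kappa_i\ge(d/N)^J\qquad(1\le J\le N-1).\tag{A.3}$$

Write $y''$ for the component of $y$ in a fixed $n$-dimensional subspace. Let $\mu$ be uniform on the sphere of radius $R$ in that subspace, and let $x=0$. Then $D_i(y)$ points along $y''$ and has length $R\varphi_n'(\lambda_iR|y''|)$.

Consider a trajectory whose steps $i\le N-1$ are exact and which has $|y_0-x|\le\varepsilon R$. Put $b_i=|y_i''|$. As $\varepsilon\le1/2$, (A.2) gives $\lambda_1Rb_1\le n$. Both $b_i$ and $\lambda_i$ are nonincreasing for $1\le i\le N-1$, so $\lambda_iRb_i\le n$ throughout. By (A.2) again,
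$$\varepsilon R\ge\frac{\kappa_1b_1}{2n},\qquad b_{i-1}\ge\frac{\kappa_ib_i}{2n}\quad(2\le i\le N-1).$$
With (A.3), this proves the following for $J=N-1$ and $C_0=2$:
$$|y''_{N-1}|\le\varepsilon R\,(C_0nN/d)^J.\tag{A.4}$$

### A.3 The Network

The argument below uses only that $\mu$ has mean zero and that (A.4) holds for some $J\ge\lfloor N/2\rfloor$ and an absolute $C_0\ge2$. With $H_J=d(\delta/\varepsilon)^{1/J}$, set
$$n=\Big\lfloor\frac{\tau_0^2H_J}{10C_0N}\Big\rfloor,\qquad\tau=\tau_0^J,\qquad\sigma=\frac{\delta R}{3N}.$$
Since $CN\le H_J\le d$, we have $12\le n\le d/40$. Take $g$ from Lemma A.1 and define
$$v_\theta(z,t)=v(z,t)-(N-1)\big(1-N(1-t)\big)_+\big(\sigma g(z''/\sigma)-z''\big).$$
The error is at most $\delta R$, is $CN$-Lipschitz in $z$, and vanishes for $t\le t_{N-1}$.

Because $\mu$ has mean zero, $T_N=\mathrm{id}$. By (2), the first step replaces $z''$ by $\sigma g(z''/\sigma)$ and fixes the other coordinates. If $z$ inverts $x$, then (A.4) and $3N\le9^J$ give
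$$|g(z''/\sigma)|\le3N\,(C_0nN/H_J)^J\le3N(\tau_0^2/10)^J<\tau^2.$$
One query to $g$ simulates one evaluation of $v_\theta$. So with at most $\tau_0^{-Jn/10}$ evaluations, the success probability is at most $1/50$. Since $J\ge N/3$, this number is at least $e^{cH_J}$.

For the sphere, $x=0$ is reached from $\sigma$ times a zero of $g$, so Assumption 2 holds. ∎

## B Proof of Theorem 4.2

Let $12\le n\le d/40$, and put
$$B=\sqrt{d/2},\qquad m=\lfloor\beta^2d/60\rfloor,\qquad s=\frac m{8N^2B}\le\frac B{240}.$$
Write $y'$ and $y''$ for components in orthogonal subspaces of dimensions $m$ and $n$. Let $\mu$ mix two components, with weights in the ratio $1:e^{-m}$.

- In the *common* component, $X'$ is uniform on the sphere of radius $s$, and $X''=0$.
- In the *rare* component, $X'$ and $X''$ are independent and uniform on spheres of radius $B$.

All other coordinates vanish. We prove (A.4) for every common image $x$.

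Along a trajectory, let $a_i=|y_i'|$ and $b_i=|y_i''|$, and let $p_i$ be the posterior weight of the rare component. Its log-odds are
$$O_i=-m+\varphi_m(\lambda_iBa_i)-\varphi_m(\lambda_isa_i)+\varphi_n(\lambda_iBb_i)-\lambda_i^2(B^2-s^2/2).$$
The two components of $D_i(y_i)$ point along $y_i'$ and $y_i''$. Their lengths are
$$(1-p_i)s\varphi_m'(\lambda_isa_i)+p_iB\varphi_m'(\lambda_iBa_i)\qquad\text{and}\qquad p_iB\varphi_n'(\lambda_iBb_i).\tag{B.1}$$

Integrating (A.2) gives $\frac34u-m\le\varphi_m(u)\le u$, and $\varphi_n\ge0$. Hence $O_i\ge-2m+\frac23\lambda_iBa_i-\lambda_i^2B^2$. For $i\le J$ we have $\lambda_i\ge\beta$, so $m\le\lambda_i^2B^2/30$. Thus
$$p_i\le1/2\ \Longrightarrow\ a_i\le1.6\lambda_iB\qquad(i\le J).\tag{B.2}$$

**The last step.** Suppose $|y_0-x|\le\varepsilon R$. Our assumption on $\varepsilon$ ensures $\varepsilon R\le s/4$. If $p_1\le1/2$, then (B.1), (A.2) and (B.2) give
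$$\tfrac34s\le|y_0'|\le\lambda_1s^2a_1/m+p_1B\le s/5+p_1B.$$
In either case,
$$p_1\ge\frac s{2B}\ge\frac1{960N^4}.\tag{B.3}$$
Since $|y_0''|\le s/4$, we get $\varphi_n'(\lambda_1Bb_1)\le1/2$, and so $\lambda_1Bb_1\le n$. Recall that $b_i\le b_1$ and $\beta\lambda_1\ge1/2$. For all $i\le J$ this gives $\lambda_iBb_i\le n$ and $b_i\le0.1\lambda_iB$.

**The earlier steps.** We claim that $p_i\ge1/20$ for $2\le i\le J$. Suppose $p_i<1/20$. By (B.1),
$$0\le a_{i-1}-a_i\le h_i(s+p_iB),\qquad0\le b_{i-1}-b_i\le h_ip_iB.$$
The functions $\varphi$ are increasing and 1-Lipschitz on $[0,\infty)$. Using (B.2),
$$\begin{aligned}\frac{O_{i-1}-O_i}{h_i}&\le B(a_i+b_i)+\lambda_{i-1}B(s+2p_iB)-(\lambda_i+\lambda_{i-1})(B^2-s^2/2)\\&\le B^2(0.71\lambda_i-0.88\lambda_{i-1})\le-\lambda_{i-1}B^2/6.\end{aligned}$$
So $p_{i-1}<1/20$ as well. Repeating down to $i=2$ gives $O_1\le-N(N-1)d/24$. For large $d$ this contradicts (B.3), which proves the claim.

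Now (B.1) and (A.2) yield $\varepsilon R\ge p_1\kappa_1b_1/(4n)$, and $b_{i-1}\ge\kappa_ib_i/(80n)$ for $2\le i\le J$. Moreover $b_{N-1}\le b_J$ and $960N^4\le C^J$. With (A.3), this proves (A.4) for an absolute $C_0$.

**Completion.** Apply Appendix A.3, conditionally on $x$. The success probability is at most $1/50+e^{-m}\le1/10$.

It remains to show that every common $x$ is reachable. Take $z''$ to be $\sigma$ times a zero of $g$, and $z'=ax/|x|$. The output is a nonnegative multiple of $x$ that depends continuously on $a$ and vanishes at $a=0$. At $a=2NB$, (B.2) gives $p_1>1/2$, so the output has length at least $B/4>s$. Some intermediate $a$ produces $x$ exactly, and the latent has norm at most $d^2$. ∎

## C Proof of Theorem 4.3

Put $C_1=10^4$. In case (a), increase $\delta$ until $H=N/C_1$. In case (b), if $\varepsilon>d^{-16}$, replace it by $d^{-16}$. As $N\ge\log d$, this multiplies $H$ by at most $e^{32}$. We may therefore assume $H\le d/C_1$, which implies $\delta\le\varepsilon/C_1$.

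Set
$$m=\lceil C_1H/N\rceil,\qquad\eta=2\eta_0,\qquad r_0=N\eta\prod_{i<N}3(1+\kappa_i/m).$$
By (F1), $1+\kappa_i/m\le\frac{3d}{C_1H}(N/i)^3$. Also $\prod_{i<N}(N/i)\le e^{N-1}$. Hence
$$r_0\le2N\varepsilon R\,(9e^3/C_1)^{N-1}\le\varepsilon R/8.\tag{C.1}$$

### C.1 The Approximate Trajectory

The map $T_1-x$ is the gradient of a convex function $F$, which is $3R$-Lipschitz and $\kappa_1$-smooth. Assumption 2 supplies a point $y^\circ$ with $|y^\circ|\le3d^2$ and $|\nabla F(y^\circ)|\le\eta_0$. By convexity,
$$F(y)\ge F(0)-12Rd^2-\eta_0|y|.$$
Starting from $0$, iterate $y\leftarrow y-(\widetilde T_1(y)-x)/\kappa_1$ until $|\widetilde T_1(y)-x|\le\varepsilon R/4$. Call the result $\bar y_1$. A move of length $l$ lowers $F$ by at least $l(\varepsilon R/8-\eta_0)$. As $\delta\le\varepsilon/32$, the total length is at most $192d^2/\varepsilon$. Each move has length at least $\varepsilon R/(4\kappa_1)$, so there are $\mathrm{poly}(d/\varepsilon)$ moves.

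For $i=2,\dots,N$, start from $\bar y_{i-1}$ and iterate
$$y\leftarrow y-(\widetilde T_i(y)-\bar y_{i-1})/(1+\kappa_i).$$
With $T_i$ in place of $\widetilde T_i$, this map contracts by $1-1/(1+\kappa_i)$. Each update is perturbed by at most $\eta_0/(1+\kappa_i)$. After $O((1+\kappa_i)\log(N/\delta))$ iterations we obtain $\bar y_i$ with
$$|\bar y_i-T_i^{-1}(\bar y_{i-1})|\le2\eta_0.\tag{C.2}$$

**Proof of (a).** Here $m=1$ and $\log(1/\delta)=O(N\log d+\log(1/\varepsilon))$, so the cost is polynomial. Let $y_1$ be the state that the network reaches from $\bar y_N$. Consider the preimages of $y_1$ and $\bar y_1$ under $T_2\circ\dots\circ T_N$. By (F3) and (C.2), they lie within $N\eta_0$ and $2N\eta_0$ of $\bar y_N$, respectively. The exact sampler is $\prod_i(1+\kappa_i)$-Lipschitz, so $|T_1(y_1)-T_1(\bar y_1)|\le r_0$. The reconstruction error is at most $r_0+2\eta_0+\varepsilon R/4\le\varepsilon R$. ∎

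For (b), we may now assume $H>N/C_1$ and $\varepsilon\le d^{-16}$. Then $r_0\le P^{-3}$.

### C.2 A Small Set of Candidates

**Lemma C.1.** *For any exact steps $T_i$ and any point $\bar y_1$, there is a set $\mathcal Z$ of $\exp(O(mN\log^3d))$ latents with the following property. For all $P$-Lipschitz maps $\widehat T_i$ with $|\widehat T_i-T_i|\le\eta$, the $\widehat T$-trajectory of some $z\in\mathcal Z$ satisfies*
$$|y_1-\bar y_1|\le2r_0,\qquad|y_0-T_1(\bar y_1)|\le3r_0.$$

*Proof.* *Blocks.* Split $\{1,\dots,N-1\}$ into consecutive blocks $I_1,\dots,I_k$. A block starting at $a$ has length $1+\lfloor a/(3\log P)\rfloor$, except that the last may be shorter. Then $I_1=\{1\}$. Starting indices grow by a factor of at least $1+1/(3\log P)$, so $k=O(\log^2d)$.

Let $l_j=|I_j|$, and let $\Phi_j$ compose the steps of $I_j$ in sampling order. By (F2) and the chain rule, $\Phi_j$ is $P^{l_j}$-Lipschitz and $\nabla\Phi_j$ is $P^{3l_j}$-Lipschitz. For $j\ge2$, $\Phi_j^{-1}$ is 1-Lipschitz. Put
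$$G_j=\prod_{i\in I_j}(1+\kappa_i/m),\qquad r_j=\frac{r_{j-1}}{3^{l_j}G_j}.$$
Then $r_k=N\eta$. If $I_j$ starts at $a$, then $r_j\le3^{-a}P^{-3}$ and $P^{3l_j}\le P^3e^a$. So
$$P^{3l_j}r_j\le1.\tag{C.3}$$

*Unstable directions.* Let $A=\nabla\Phi_j(y)$. The product of the top $m$ singular values is submultiplicative, being the norm of the $m$-th exterior power. For $\nabla T_i$, it is at most $(1+\kappa_i/m)^m$, by (F1) and the AM–GM inequality. Hence fewer than $m$ singular values of $A$ exceed $G_j$.

Define $K_j(y)=\zeta(A^\top A/G_j^2)$, where $\zeta(u)=\min\{1,(u-1)_+\}$. Then
$$0\preceq K_j\preceq I,\qquad\operatorname{rank}K_j<m,\qquad|A(I-K_j)|\le2G_j.\tag{C.4}$$
A 1-Lipschitz scalar function is 1-Lipschitz on symmetric matrices in the Frobenius norm. So $K_j$ is Lipschitz in $y$, with constant at most $2\sqrt d\,P^{4l_j}\le P^{5l_j}$.

*A fixed point.* Given controls $\xi_1,\dots,\xi_k\in\mathbb R^d$ with $|\xi_j|\le r_j$, define
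$$c_1=\bar y_1,\qquad q_j=c_j+\xi_j,\qquad c_{j+1}=\Phi_{j+1}^{-1}(q_j),\qquad z=T_N^{-1}(q_k).$$
Run $\widehat T$ from $z$, and let $p_1$ be the resulting state $y_1$. Put $p_{j+1}=\Phi_{j+1}^{-1}(p_j)$. By (F3), $|p_k-q_k|\le N\eta=r_k$.

Let $\Pi_r$ denote projection onto the centered ball of radius $r$. The map
$$(\xi_j)_j\ \longmapsto\ \big(-K_j(c_j)\,\Pi_{r_j}(p_j-q_j)\big)_j$$
is a continuous self-map of a product of balls. By Brouwer's theorem it has a fixed point.

At that point, suppose $|p_j-q_j|\le r_j$. The projection is then inactive, so
$$p_j-c_j=(I-K_j(c_j))(p_j-q_j).$$
Taylor's theorem, (C.3) and (C.4) give
$$|\Phi_j(p_j)-\Phi_j(c_j)|\le2G_jr_j+P^{3l_j}r_j^2\le3G_jr_j\le r_{j-1}.$$
For $j\ge2$, the left side equals $|p_{j-1}-q_{j-1}|$. Induction from $j=k$ therefore yields
$$|p_1-\bar y_1|\le r_0,\qquad|\widehat T_1(p_1)-T_1(\bar y_1)|\le r_0+\eta\le2r_0.\tag{C.5}$$

*Discretization.* Put $\alpha=r_0P^{-7N}$ and $\mathcal C_1=\{\bar y_1\}$. For each $y\in\mathcal C_j$, take an $\alpha$-net of $\{y+K_j(y)w:|w|\le r_0\}$. By the rank bound, $(3P^{7N})^m$ points suffice. Let $\mathcal Q_j$ be the union of these nets. Put $\mathcal C_{j+1}=\Phi_{j+1}^{-1}(\mathcal Q_j)$ and $\mathcal Z=T_N^{-1}(\mathcal Q_k)$. Then $|\mathcal Z|\le(3P^{7N})^{mk}$, and $\mathcal Z$ does not depend on $\widehat T$.

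At the fixed point,
$$\mathrm{dist}(q_j,\mathcal Q_j)\le(1+P^{5l_j})\,\mathrm{dist}(c_j,\mathcal C_j)+\alpha,\qquad\mathrm{dist}(c_{j+1},\mathcal C_{j+1})\le\mathrm{dist}(q_j,\mathcal Q_j).$$
So $\mathrm{dist}(z,\mathcal Z)\le\alpha P^{6N}=r_0P^{-N}$. Moving $z$ to its nearest candidate changes every state by at most $r_0$. With (C.5), this proves the lemma. ∎

### C.3 Learning the Exact Steps

Lemma C.1 uses exact steps, which the algorithm does not know. For a probability measure $\nu$ on the ball, let $T_i^\nu$ be the exact step whose tilted measure at $\bar y_i$ is $\nu$. For each $i$, keep a set $Y_i$ of queried points, initially $\{\bar y_i\}$. Call $\nu$ *feasible* if
$$|T_i^\nu(y)-\widetilde T_i(y)|\le\eta_0\qquad\text{for all }y\in Y_i.$$
The feasible set is weakly compact and contains the true posterior. It is convex, since the tilted mean of a mixture is a convex combination of the tilted means.

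**Choice of surrogate.** Let $\Psi(u)=(u^{\otimes j}/\sqrt{j!})_{j\ge0}$, so that $\langle\Psi(u),\Psi(u')\rangle=e^{\langle u,u'\rangle}$. Put $M(\nu)=\int\Psi(a/R)\,d\nu(a)$, which satisfies $|M(\nu)|^2\le e$. For each $i$, choose a feasible $\nu_i$ minimizing $|M(\nu_i)|$, and let $T_i'=T_i^{\nu_i}$.

Call $y$ *near* $\bar y_i$ if $|y-\bar y_i|\le1/(NR)$. Then $u=\lambda_iR(y-\bar y_i)$ lies in the unit ball, and the tilted mean equals $R\nabla_u\log\langle M(\nu),\Psi(u)\rangle$. The inner product is at least $1/e$, while $\Psi$ and its derivative have norm at most $\sqrt{2e}$. Hence, for near points,
$$|T_i^\nu(y)-T_i^{\nu'}(y)|\le CNR\,|M(\nu)-M(\nu')|.\tag{C.6}$$

**One round.** Build $\mathcal Z$ for the steps $T_i'$, and run the network from every candidate. For the analysis, put
$$\widehat T_i=T_i'+\Pi_\eta(\widetilde T_i-T_i').$$
These maps are $P$-Lipschitz and within $\eta$ of $T_i'$. Consider the $\widehat T$-trajectory supplied by Lemma C.1. By (C.1), its output is within $3r_0+\eta_0+\varepsilon R/4\le\varepsilon R$ of $x$.

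Feasibility and (C.2) give $|T_i'(\bar y_i)-\bar y_{i-1}|\le4P\eta_0$ for $i\ge2$. By (F3), the trajectory therefore satisfies
$$|y_i-\bar y_i|\le2r_0+N(4P+2)\eta_0\le1/(NR)\qquad(1\le i\le N).$$
If the network follows this trajectory, the round succeeds. Otherwise, at the first departure, the algorithm has queried a point $y$ near some $\bar y_i$ with $|\widetilde T_i(y)-T_i'(y)|>2\eta_0$. It adds any such point to $Y_i$.

**Number of rounds.** Let $\nu'$ be the new minimizer for this $i$. Then $|T_i^{\nu'}(y)-T_i^{\nu_i}(y)|>\eta_0$, so (C.6) gives $|M(\nu')-M(\nu_i)|\ge c\delta/N$. The old measure minimized the norm over a convex set containing $\nu'$. Thus
$$|M(\nu')|^2\ge|M(\nu_i)|^2+c^2\delta^2/N^2.$$
There are therefore $O(N^3/\delta^2)$ rounds, each using $N|\mathcal Z|$ evaluations. Since $H>N/C_1$, we have $mN=O(H)$ and $1/\delta=(d/H)^{N-1}/\varepsilon\le e^{O(H\log d)}/\varepsilon$. This proves (b). ∎

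## D Limitations and Future Works

The bounds differ by a factor $\log^3d$ in the exponent. We have no matching upper bound when $H>cd$, or when both $N<\log d$ and $\varepsilon>d^{-16}$. The constants are not optimized, and Seek-Inv is a query bound rather than a practical solver.

The hard distributions and network errors are constructed adversarially. We ran no experiments and make no claim that trained networks behave this way. Theorem 4.2 concerns images drawn from $\mu$. The cost for images that the Euler sampler generates from Gaussian noise remains open.
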